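\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}_T(\mathcal{F})}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\erm}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transductive Online Learning with $T^{3/2}$ Oracle Calls\\ via Multilevel Playout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $R^2$ Forecaster of Cesa-Bianchi and Shamir turns an oracle for linear empirical risk minimization into a transductive online algorithm for any convex Lipschitz loss. It spends about $T^2$ oracle calls to reach regret of order $\sqrt T$. We give a forecaster for which $\Ot(T^{3/2})$ calls suffice. More generally, on a class of Rademacher complexity $R$ it attains regret $(1+\eps)R$ with $\Ot(T^2/(\eps^2R))$ calls, in place of $\Ot(T^3/(\eps^2R^2))$. We also prove that, for every budget of at least $T$ calls, its regret is optimal up to logarithmic factors among random playout methods.
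\end{abstract}

\section{Introduction}

In transductive online learning, the instances are available from the start and their labels arrive one at a time. Each predictor in the comparison class $\F$ is then a fixed vector of $T$ predictions. The class is usually too large to enumerate, so the learner accesses it through an oracle for empirical risk minimization (ERM), following Kakade and Kalai~\cite{KK05}. An algorithm is judged by its regret and by the number $Q$ of oracle calls it makes.

Cesa-Bianchi and Shamir~\cite{CS11} showed that an oracle for a \emph{linear} objective is enough to handle every convex Lipschitz loss. Their $R^2$ Forecaster uses random playout: it fills in the future with random signs, calls the oracle, and averages over many repetitions. With the range and the Lipschitz constant normalized to one, their main theorem bounds the regret on a class of Rademacher complexity $R$ by
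\begin{equation}\label{eq:old}
R+\Ot\bigl(T\sqrt{T/Q}+\sqrt T\bigr)
\end{equation}
with high probability. In the typical case $R\approx\sqrt T$, the optimal rate costs $T^2$ calls, and a constant number of calls per round gives no guarantee. The reason is that $m$ playouts leave an error of $1/\sqrt m$ in each prediction, and a nonsmooth loss can charge this error in full.

In this paper we reduce the error to $\Ot(1/m)$ per round. For $R\ge\sqrt T$, the resulting \emph{Multilevel Forecaster} has regret
\begin{equation}\label{eq:new}
R+\Ot\bigl(T\sqrt{R/Q}\bigr)\quad\text{if }Q\ge T^2/R,
\qquad\qquad
\Ot\bigl((R^2T^2/Q)^{1/3}\bigr)\quad\text{if }Q\le T^2/R .
\end{equation}
The first bound keeps the leading constant of \eqref{eq:old}, replaces $T$ by $R$ under the root, and removes the additive $\sqrt T$. For $R\approx\sqrt T$, the optimal rate now costs $\Ot(T^{3/2})$ calls, and an average of one call per round already gives regret $\Ot(T^{2/3})$. We complement this with a lower bound: for $T\le Q\le T^2/R$, no random playout method improves on \eqref{eq:new} by more than logarithmic factors.

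To our knowledge, \eqref{eq:old} was the best available tradeoff for general convex Lipschitz losses and a linear oracle. Fewer calls were known to suffice under additional assumptions. Two calls per round are enough for the absolute loss with binary outcomes~\cite{CS11}, where the loss is linear in the prediction. For smooth losses, sampling error has only a second-order effect, as exploited by Hazan and Minasyan~\cite{HM20}. Rakhlin, Shamir and Sridharan~\cite{RSS12} obtain expected regret $2R$ with two calls per round to a stronger oracle, which minimizes the cumulative nonlinear loss plus a linear term; see also~\cite{BDGR22,HHSY22}. Their variant with a linear oracle again requires an expectation over playouts. Our bounds hold against the convex hull of $\F$, and for that benchmark our lower bound covers the stronger oracle over $\F$ as well. Recent work on oracle complexity treats binary prediction~\cite{AHR25,AHR26,BH26,Wu26}, or Euclidean online convex optimization with feasible play~\cite{Ag26}.

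The algorithm combines two ingredients. First, it estimates how the oracle's answer \emph{changes} over dyadic time intervals, and shares each estimate among many rounds. This is multilevel Monte Carlo~\cite{He01,Gi08}, arranged on a binary tree as in the variance reduction scheme of Asi et al.~\cite{AFKT21}. Second, it slightly enlarges the playout noise, and withdraws the enlargement gradually as a round approaches. The withdrawal creates a negative term in the regret. The main new step is to show that this term pays for all changes in the oracle's answer, for any class and without smoothness. The analysis builds on the linearized relaxation of~\cite{RSS12} and on the view of perturbation as smoothing~\cite{ALST14}. Related links between regret and changes of a perturbed leader appear in~\cite{DLN13,BH26}.

Three limitations should be stated. Our oracle accepts weighted examples and returns a minimizer, whereas the $R^2$ Forecaster uses only unweighted minimum values. For real-valued classes we need the order of the instances in advance, which~\cite{CS11} does not; Sec.~\ref{sec:app} removes this requirement for binary classes. Finally, for algorithms with unrestricted queries we prove only that $\Omega(T/\log T)$ calls are necessary for regret $O(R)$. Whether such algorithms can beat $T^2/R$ remains open.

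\section{The Tapered Minimax Forecaster}\label{sec:ideal}

Let $\F\subseteq[-b,b]^T$ be a nonempty compact class of static experts, with Rademacher complexity $\Rad=\E\max_{f\in\F}\ip{\sigma}{f}$, where $\sigma$ is uniform on $\{-1,+1\}^T$. In round $t$ the forecaster predicts $p_t\in[-b,b]$, and the adversary then chooses an outcome $y_t$. The adversary may use everything that has happened so far, including $p_t$. The loss $\ell(\cdot,y)$ is convex and $\rho$-Lipschitz. We study
\[
\Reg=\sum_{t=1}^T\ell(p_t,y_t)-\min_{f\in\conv(\F)}\sum_{t=1}^T\ell(f_t,y_t),
\]
which is at least the regret against $\F$. Passing to the class $\F/b$ and the loss $\ell(bp,y)/(\rho b)$, we assume $b=\rho=1$ in all constructions and proofs. The notation $\Ot$ hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability.

Given $x\in\reals^T$, the oracle returns a maximizer $\erm(x)$ in
\[
h(x)=\max_{f\in\F}\ip{x}{f},
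\]
chosen by any fixed measurable rule. This is ERM for the absolute loss with labels $\mathrm{sign}(x_t)$ and weights $|x_t|$. The function $h$ is convex, and $\erm(x)$ is a subgradient at $x$. Hence
\[
\psi_x(v)=h(x+v)-\ip{\erm(x)}{x+v}
\]
is convex and nonnegative, with $\psi_x(0)=0$. If $-z_t\in[-1,1]$ is a subgradient of $\ell(\cdot,y_t)$ at $p_t$, then convexity of the loss gives
\begin{equation}\label{eq:lin}
\Reg\le h(z)-\ip{z}{p}.
\end{equation}

This section describes an idealized strategy which computes expectations exactly. It modifies the Minimax Forecaster of~\cite{CFHHSW97,Ch94}, and has two parameters: an accuracy $\eps\in(0,1]$ and a block length $k\in\{1,\dots,T\}$. The main case is $k=1$; longer blocks are used only for small budgets.

Let $K$ be the smallest power of two with $kK\ge T$. Extend all experts, and $z$, by zeros to length $kK$. Split the rounds into consecutive blocks $0,\dots,K-1$ of length $k$. We write $x_{[j]}$ for block $j$ of a vector $x$, and $x^{\setminus j}$ for $x$ with that block set to zero. A vector on one block is identified with its extension by zeros. Set
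\[
L=1+\log_2K,\qquad \lambda=\frac{\eps}{6L},\qquad
a=\begin{cases}1&\text{if }k=1,\\ 3\sqrt k&\text{if }k>1,\end{cases}
\]
and
\[
w_0=\frac14,\qquad w_d=\frac1{4Ld}\quad(1\le d<K),\qquad \theta_d=w_0+\dots+w_d\in\Bigl[\frac14,\frac12\Bigr].
\]

A \emph{seed} consists of independent variables $u_j,U_j,G_j$ for every block $j$. Here $u_j$ is uniform on $\{-1,+1\}^k$, $U_j$ is uniform on $[0,1]$, and $\Prob(G_j=n)=2^{-n}$ for $n\ge1$. For $s=0,\dots,K$, the playout at the start of block $s$ is
\[
X^s_{[j]}=\begin{cases}
z_{[j]}&\text{if }j<s,\\
a(1+\lambda)^{G_j}u_j&\text{if }j\ge s\text{ and }U_j\le\theta_{j-s},\\
a\,u_j&\text{if }j\ge s\text{ and }U_j>\theta_{j-s}.
\end{cases}
\]
Thus the threshold for enlarging a block decreases as the block approaches. In the analysis of our forecasters, $\E$ is an expectation over a seed with $z$ held fixed.

Let $W^s=(X^{s+1})^{\setminus s}$, which does not depend on $z_{[s]}$. Define
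\[
q^s=\begin{cases}
\frac12\bigl(h(W^s+e)-h(W^s-e)\bigr)&\text{if }k=1,\\
\erm(W^s)_{[s]}&\text{if }k>1,
\end{cases}
\]
where $e$ is the unit vector of the single round in block $s$. The \emph{Tapered Minimax Forecaster} predicts $\bar p_{[s]}=\E q^s\in[-1,1]^k$ on block $s$.

Its guarantee involves the correlation between the oracle's answer and the noise. If block $j$ of a random vector $X$ is centered and independent of the other blocks, put
\begin{equation}\label{eq:gamma}
\gamma_j(X)=\E\ip{\erm(X)}{X_{[j]}}=\E\ip{\erm(X)-\erm(X^{\setminus j})}{X-X^{\setminus j}}.
\end{equation}
The last integrand is nonnegative, by monotonicity of subgradients. Write
\[
\gamma^s_j=\gamma_j(X^s)\quad(j\ge s),\qquad B_s=\sum_{j\ge s}w_{j-s}\gamma_j^s .
\]

\begin{theorem}\label{thm:ideal}
For every $z\in[-1,1]^{kK}$,
\[
h(z)-\ip{z}{\bar p}\le(1+0.6\,\eps)\,a\,\Rad-\frac\lambda2\sum_{s=0}^{K-1}B_s .
\]
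\end{theorem}

We first record that the noise on a block dominates every bounded vector on that block.

\begin{lemma}\label{lem:dom}
Let $\psi:\reals^k\to[0,\infty)$ be convex, let $u$ be uniform on $\{-1,+1\}^k$, and let $A\ge a$ be independent of $u$. Then $\psi(v)\le2\E\psi(Au)$ for all $v\in[-1,1]^k$. If $k>1$, this holds for all $v\in[-2,2]^k$.
\end{lemma}

\begin{proof}
Condition on $A$. Fix $v\in\{-1,+1\}^k$ and let $\chi\in\{-1,+1\}$ be the sign of $\ip uv$, with $\chi=1$ at zero. By exchangeability, $\E[\chi u]=\mu v$, where $\mu=\E|\ip uv|/k$. Therefore
\[
\psi(A\mu v)\le\E\psi(A\chi u)\le\E[\psi(Au)+\psi(-Au)]=2\E\psi(Au).
\]
By convexity the same bound holds throughout $[-A\mu,A\mu]^k$. If $k=1$ then $\mu=1$. If $k>1$, Khintchine's inequality $\E|\ip uv|\ge\|v\|_2/\sqrt2$ (see~\cite{Sz76}) gives $A\mu\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
We pass from $X^s$ to $X^{s+1}$ one block at a time. For $s\le i<K$, let the \emph{hybrid} $X^{s,i}$ be defined like $X^s$, except that the blocks $s<j\le i$ use the threshold $\theta_{j-s-1}$. Then $X^{s,s}=X^s$, and $Y^s:=X^{s,K-1}$ differs from $X^{s+1}$ only in block $s$.

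The density of a hybrid with respect to $X^s$ is a product whose $d$-th factor is either $\theta_{d-1}/\theta_d$ or $(1-\theta_{d-1})/(1-\theta_d)$. Both extreme products telescope, so the density lies in $[1/2,3/2]$. Since \eqref{eq:gamma} is the expectation of a nonnegative function,
\begin{equation}\label{eq:compare}
\tfrac12\gamma_j^s\le\gamma_j(X^{s,i})\le\tfrac32\gamma_j^s\qquad(i,j\ge s).
\end{equation}

Take a hybrid $X$ and a block $j\ge s$. Let $H_n$ and $c_n$ be the values of $\E h$ and $\gamma_j$ when block $j$ is replaced by $a(1+\lambda)^nu_j$. The subgradient inequality gives $H_{n+1}-H_n\ge\lambda c_n\ge0$. Lowering the threshold of block $j$ by $w$ therefore lowers $\E h(X)$ by
\[
w\Bigl(\sum_{n\ge1}2^{-n}H_n-H_0\Bigr)=w\sum_{n\ge0}2^{-n}(H_{n+1}-H_n)\ge w\lambda\sum_{n\ge0}2^{-n}c_n\ge w\lambda\,\gamma_j(X).
\]
The last step holds because the exponent of block $j$ in $X$ equals $n$ with probability at most $2^{-n}$. Apply this along the hybrids, and then once more to lower the threshold of block $s$ in $Y^s$ from $w_0$ to zero. By \eqref{eq:compare},
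\begin{equation}\label{eq:drop}
\E h(W^s+au_s)\le\E h(X^s)-\frac\lambda2B_s .
\end{equation}

Next, for every value of $W^s$,
\begin{equation}\label{eq:step}
h(W^s+z_{[s]})-\ip{z_{[s]}}{q^s}\le\E_{u_s}h(W^s+au_s).
\end{equation}
For $k=1$ this is convexity of $h$ between $W^s-e$ and $W^s+e$. For $k>1$, let $\psi=\psi_{W^s}$. Lemma~\ref{lem:dom} gives $\psi(z_{[s]})\le\frac12\psi(2z_{[s]})\le\E_{u_s}\psi(au_s)$, and adding $h(W^s)$ yields \eqref{eq:step}. Since $W^s+z_{[s]}=X^{s+1}$ and $X^K=z$, summing \eqref{eq:drop} and \eqref{eq:step} over $s$ shows that
\[
h(z)-\ip{z}{\bar p}\le\E h(X^0)-\frac\lambda2\sum_sB_s .
\]

It remains to bound $\E h(X^0)$. Its value given the amplitudes is even and convex in each amplitude, and so nondecreasing in each. Hence $\E h(X^0)\le a\Rad\,\E\max_j(1+\lambda)^{G_j}$. Write $1+\lambda=(3/2)^\nu$, where $\nu\le2.5\lambda\le1$. Since $\E(3/2)^{G_j}=3$ and $\ln(3K)\le1.1L$, Jensen's inequality gives
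\[
\E\max_j(1+\lambda)^{G_j}\le(3K)^\nu\le\exp(2.75\lambda L)\le1+0.6\,\eps. \qedhere
\]
\end{proof}

\section{The Multilevel Forecaster}\label{sec:main}

We now estimate $\bar p$ from few oracle calls. An answer of the oracle contains predictions for all future rounds. We can therefore reuse old answers, and spend new calls on the change since they were obtained.

For $1\le s<K$, let $n_s$ be the largest power of two dividing $s$, and let $n_0=K$. Put $I_s=\{s,\dots,s+n_s-1\}$. Define
\[
D^0=\erm(X^0)-\erm(0),\qquad
D^s=\erm(X^s)-\erm(X^{s-n_s})\quad(s\ge1),\qquad
C^s=q^s-\erm(X^s)_{[s]} .
\]
The two terms of each difference use the same seed. The indices $r$ with $s\in I_r$ are those obtained from $s$ by repeatedly deleting its lowest nonzero binary digit, including $s$ itself and $0$. There are at most $L$ of them, and the corresponding differences telescope:
\begin{equation}\label{eq:tele}
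\bar p_{[s]}=\erm(0)_{[s]}+\sum_{r:\,s\in I_r}\E D^r_{[s]}+\E C^s .
\end{equation}
Algorithm~\ref{alg:main} estimates each term with a number of samples proportional to the number of blocks that use it.

\begin{algorithm}[ht]
\caption{The Multilevel Forecaster}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\eps\in(0,1]$, block length $k$, integer $m\ge1$
\STATE Compute $\erm(0)$
\FOR{$s=0$ to $\lceil T/k\rceil-1$}
  \STATE Let $\widehat D^s$ be the average of $D^s$ over $mn_s$ fresh seeds
  \STATE Let $\widehat C^s$ be the average of $C^s$ over $m$ fresh seeds
  \STATE Let $p_{[s]}$ be $\erm(0)_{[s]}+\sum_{r:\,s\in I_r}\widehat D^r_{[s]}+\widehat C^s$, with each entry clipped to $[-1,1]$
  \FOR{each round $t\le T$ of block $s$}
    \STATE Predict $p_t$, observe $y_t$, and set $z_t:=-\partial_{p_t}\ell(p_t,y_t)\in[-1,1]$
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

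\begin{theorem}\label{thm:main}
Let $\F\subseteq[-b,b]^T$, and let $\ell$ be convex and $\rho$-Lipschitz in the prediction. The Multilevel Forecaster makes at most $10mLT/k$ oracle calls. Against any adversary, with probability at least $1-\delta$,
\[
\Reg\le(1+\eps)\,a\,\rho\,\Rad+c_0\,\rho\,b\,\frac{T\,L^3\ln(4TL/\delta)}{\eps\,m},
\]
where $c_0$ is a universal constant and $L\le2+\log_2T$. Here $a=1$ for $k=1$, and $a=3\sqrt k$ otherwise.
\end{theorem}

The proof rests on the following stability lemma, proved in Sec.~\ref{sec:appendix}. It bounds the sampled differences by the quantity that Theorem~\ref{thm:ideal} subtracts.

\begin{lemma}\label{lem:stab}
For every $z\in[-1,1]^{kK}$,
\[
\sum_{s=0}^{K-1}\Bigl(\frac1{n_s}\sum_{j\in I_s}\E\|D^s_{[j]}\|_1+\E\|C^s\|_1\Bigr)\le2a\Rad+264L\sum_{s=0}^{K-1}B_s .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sample of $D^0$ costs one call, a sample of any other $D^s$ costs two, and a sample of $C^s$ costs at most three. Since $\sum_{s\ge1}n_s=\frac K2\log_2K$ and $K<2T/k$, the total is at most $1+mK(L+3)\le10mLT/k$.

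Let $\beta=\ln(4TL/\delta)$ and $\eta=\lambda/(528L)$. Consider a variable $\xi\in[-2,2]$ and the average $\widehat\xi$ of $mn$ independent copies, where $n\ge1$. By Bernstein's inequality~\cite{BLM13} and $\E\xi^2\le2\E|\xi|$, with probability at least $1-2\exp(-\beta)$,
\begin{equation}\label{eq:bern}
|\widehat\xi-\E\xi|\le2\sqrt{\frac{\beta\,\E|\xi|}{mn}}+\frac{3\beta}{mn}\le\frac\eta n\,\E|\xi|+\frac{4\beta}{\eta m}.
\end{equation}
The laws of $D^s$ and $C^s$ are determined by the history before block $s$, and their seeds are fresh. Conditionally on that history, we apply \eqref{eq:bern} with $n=n_s$ to each coordinate $t\le T$ of $D^s$ in the blocks $I_s$, and with $n=1$ to each coordinate $t\le T$ of $C^s$. Each round occurs in at most $L+1\le2L$ of these inequalities. Hence they all hold with probability at least $1-\delta$.

Clipping can only reduce the distance to $\bar p_t\in[-1,1]$. On the above event, \eqref{eq:tele} and Lemma~\ref{lem:stab} give
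\[
\sum_{t=1}^T|p_t-\bar p_t|\le2\eta a\Rad+\frac\lambda2\sum_sB_s+\frac{8\beta TL}{\eta m}.
\]
Theorem~\ref{thm:ideal} and Lemma~\ref{lem:stab} hold for every $z$, and so they apply to the realized sequence however it was generated. By \eqref{eq:lin},
\[
\Reg\le h(z)-\ip z{\bar p}+\sum_{t=1}^T|p_t-\bar p_t|\le(1+0.6\,\eps+2\eta)\,a\Rad+\frac{8\beta TL}{\eta m}.
\]
Substituting $\eta=\eps/(3168L^2)$ completes the proof.
\end{proof}

No knowledge of $\Rad$ is needed in Theorem~\ref{thm:main}. For example, $k=1$ and a suitable $m=\Ot(\sqrt T/\eps)$ give regret $(1+\eps)\rho\Rad+\rho b\sqrt T$ on every class, with $\Ot(T^{3/2}/\eps)$ calls. When a bound on the complexity is available, the parameters can be fitted to any budget.

\begin{corollary}\label{cor:budget}
Let $b=\rho=1$, and suppose that $\Rad\le R$ for a known $R\in[\sqrt T,T]$. For every $Q\ge1$ there is a forecaster making at most $Q$ calls such that, with probability at least $1-\delta$,
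\[
\Reg\le\begin{cases}
\Rad+\Ot\bigl(T\sqrt{R/Q}\bigr)&\text{if }Q\ge T^2/R,\\[2pt]
\Ot\bigl((R^2T^2/Q)^{1/3}\bigr)&\text{if }Q\le T^2/R.
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case take $k=1$ and $\eps=T/\sqrt{QR}$. In the second take $\eps=1$ and $k=\lceil(T^2/(QR))^{2/3}\rceil\le T$. Let $m=\lfloor Qk/(10LT)\rfloor$. If $m\ge1$, Theorem~\ref{thm:main} bounds the regret by $(1+\eps)a\Rad+\Ot(T^2/(\eps kQ))$. If $m=0$, always predicting zero has regret at most $T\le10LT^2/(kQ)$, so the same bound holds. Now substitute $k$ and $\eps$.
\end{proof}

\section{Application: Voting Classifiers in an Unknown Order}\label{sec:app}

Suppose that the learner knows the set of $T$ instances, while the adversary chooses their order adaptively and announces each instance just before its prediction. Let $\F$ consist of $\{-1,+1\}$-valued classifiers, so that $\conv(\F)$ is the class of their weighted votes. The oracle is then weighted classification over $\F$. For the hinge or absolute loss and VC dimension $d$, the bound \eqref{eq:old} reaches $\Ot(\sqrt{dT})$ at about $T^2/d$ calls.

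\begin{theorem}\label{thm:vc}
Let $\F$ be $\{-1,+1\}$-valued with VC dimension $1\le d\le T$, and let the oracle break ties by a fixed ordering of $\F$. For any convex $\rho$-Lipschitz loss and any adaptive order of the instances, $\Ot(T^{3/2}/\sqrt d)$ calls suffice to guarantee $\Reg=O(\rho\sqrt{dT})$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $k=\eps=1$, but with $w_1=w_2=\dots=0$, and store all coordinates of each $\widehat D^s$. All unseen instances now receive identically distributed noise, so the algorithm does not need their order. For the analysis, index the instances by their realized order. The proof of Theorem~\ref{thm:ideal} is unchanged, with $B_s=\gamma_s^s/4$. So are the bounds \eqref{eq:root} and \eqref{eq:corr} of the appendix on $D^0$ and $C^s$.

To bound the other differences, vary $x_{[r]}$ with the remaining coordinates fixed. The answer $\erm(x)$ is either the best expert predicting $+1$ at $r$ or the best expert predicting $-1$ there, and its prediction at $r$ is nondecreasing in $x_{[r]}$. Let $A=|X^r_{[r]}|\ge1$. If the answers at $x_{[r]}=\pm A$ agree, then $\erm(X^{r+1})=\erm(X^r)$. By \eqref{eq:gamma}, they disagree with probability at most $\gamma_r^r$. Hence every coordinate of $D^s$ has expected magnitude at most $8\sum_{r=s-n_s}^{s-1}B_r$. Each $r$ occurs in fewer than $L$ of these sums, so Lemma~\ref{lem:stab} holds for every order.

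Finally, apply \eqref{eq:bern} to all $T$ coordinates of every $\widehat D^s$, and to every $\widehat C^s$, with $\beta=\ln(4T^2/\delta)$. This covers whichever instances the adversary selects. The proof of Theorem~\ref{thm:main} gives $\Reg\le2\rho\Rad+O(\rho TL^3\beta/m)$. Take $m=\lceil L^3\beta\sqrt{T/d}\,\rceil$ and use the standard bound $\Rad=O(\sqrt{dT})$ from~\cite[Ch.~13]{BLM13}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $b=1$ and $\ell(p,y)=|p-y|$. The class $\F$ is finite, and the forecaster learns about it only from the oracle and the outcomes. We allow a stronger oracle: given functions $\varphi_1,\dots,\varphi_T$, it returns the lexicographically first maximizer of $\sum_t\varphi_t(f_t)$ over $\F$.

We call a forecaster a \emph{playout forecaster} if, until outcome $\lfloor T/2\rfloor$ is revealed, it makes its calls in batches of the following form.
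\begin{enumerate}
\item Using any information available so far, it chooses the size of the batch. For each call it chooses $1$-Lipschitz functions $\varphi_t$ for $t\le T/2$, and magnitudes $\alpha_t\ge T^{-1/8}$ for $t>T/2$.
\item For each call it then sets $\varphi_t(f_t)=\alpha_t\sigma_tf_t$ for $t>T/2$. Given the history and step~1, the sign vector $\sigma$ of each call is uniform. The sign vectors within a batch may depend on each other arbitrarily.
\end{enumerate}
The forecaster may use the answers in any way. Up to rescaling of the objectives, this covers the $R^2$ Forecaster and the randomized forecaster for static experts in~\cite{RSS12}.

It also covers the forecaster of Corollary~\ref{cor:budget} for $T\le Q\le T^2/R$. Indeed, divide each query by $a\max_j(1+\lambda)^{G_j}$. In this range $\lambda=O(1/\log T)$, so the maximum exceeds $T^{1/8}$ for some seed with probability $T^{-\Omega(\log T)}$. On that event the forecaster may stop calling the oracle.

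\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ such that the following holds for all large $T$ and all $2\sqrt{T\ln T}\le R\le T$. For each forecaster making at most $Q$ calls, there are a class with $\Rad\le R$ and a fixed sequence $y\in[-1,1]^T$ such that:
\begin{enumerate}
\item[(i)] if it is a playout forecaster and $T\le Q\le T^2/R$, then
$\displaystyle\E\,\Reg\ge c_1\Bigl(\frac{R^2T^2}{Q\ln T}\Bigr)^{1/3}$;
\item[(ii)] if it is any forecaster and $1\le Q\le T/10$, then
$\displaystyle\E\,\Reg\ge c_1\min\Bigl\{T,\;R\sqrt{\frac{T}{Q\ln T}}\Bigr\}$.
\end{enumerate}
\end{theorem}

For linear queries, an answer for $\F$ is also a valid answer for $\conv(\F)$, which has the same Rademacher complexity. In that case the theorem is also a lower bound on the ordinary regret against a convex class.

In the construction, the experts form many groups, and only one group knows the outcomes of a given block. The next lemma shows that a playout can examine only a few groups at once.

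\begin{lemma}\label{lem:near}
Let $Z_1,\dots,Z_d$ be independent, each falling in any given interval of length $2k$ with probability at most $\tau$. For real numbers $(\beta_g)_{g\in\{-1,+1\}^d}$, let $S(Z)$ be the set of $g$ for which $\beta_g+\ip gZ$ is within $k$ of the maximum. Then $\E|S(Z)|\le(1+\tau)^d$.
\end{lemma}

\begin{proof}
Let $\mu(Z)$ denote the maximum. Suppose that $Z$ and $Z'$ agree outside $A\subseteq\{1,\dots,d\}$, and that both $S(Z)$ and $S(Z')$ shatter $A$. Choosing $g\in S(Z)$ with the signs of $Z'-Z$ on $A$ gives $\mu(Z')\ge\mu(Z)-k+\|Z-Z'\|_1$. Adding the symmetric inequality gives $\|Z-Z'\|_1\le k$. Thus, given the coordinates outside $A$, shattering confines $Z_A$ to a fixed box of side $2k$. So $S(Z)$ shatters $A$ with probability at most $\tau^{|A|}$. By Pajor's lemma~\cite{Pa85}, a subset of the cube shatters at least as many sets as it has elements. Summing over $A$ proves the claim.
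\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw the class and the outcomes at random before the game. A fixed instance then exists by averaging. We begin with (i).

\emph{The construction.} Let $k=\lceil(T^2\sqrt{\ln T}/(QR))^{2/3}\rceil$, and choose $n=2^d$ in $[800Qk/T,\,1600Qk/T)$. The assumptions imply $k\le2T^{1/3}$ and $kn=O(T^{2/3})$. In the first half of the game, place $P=\lfloor T/(2kn)\rfloor$ periods, each made of $n$ blocks of $k$ consecutive rounds. The number of blocks $J=Pn$ satisfies $Jk\ge T/4$. In the second half, place $d$ disjoint segments of length $\lfloor T/(2d)\rfloor$.

The groups are the vectors $g\in\{-1,+1\}^d$. For each block $j$ and group $g$, draw a list $V_{j,g}$ of $T^3$ uniform vectors in $\{-1,+1\}^k$. For each $j$, also draw a uniform group $g_j$ and a uniform $v_j\in\{-1,+1\}^k$, and insert $v_j$ at a uniform position of $V_{j,g_j}$. All draws are independent.

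An expert of group $g$ predicts the $i$-th sign of $g$ throughout segment $i$. In each period it selects at most one block $j$, on which it predicts an entry of $V_{j,g}$. It predicts zero everywhere else. Let $\F$ contain all such experts. The outcomes are $v_j/n$ on block $j$, and zero outside the blocks.

The experts have at most $T^6$ restrictions to a period, each of Euclidean norm at most $\sqrt k$. A set of $N$ vectors of norm at most $r$ has Rademacher complexity at most $r\sqrt{2\ln N}$ (see~\cite{BLM13}). Hence
\[
\Rad\le P\sqrt{12k\ln T}+\sqrt{dT/2}\le\frac{\sqrt3\,T^2\sqrt{\ln T}}{800\,Qk^{3/2}}+\sqrt{T\ln T}\le R .
\]

\emph{The comparator.} For each group $g$, take the expert that in each period predicts $v_j$ on the first block with $g_j=g$, if there is one. The average of these $n$ experts vanishes on the segments. It equals the outcomes on every block whose group has not appeared earlier in the period, and it loses $k/n$ on every other block. Its expected loss is therefore $(1-1/n)^nJk/n\le0.37\,Jk/n$.

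\emph{Finding $v_j$ is unlikely.} Fix $j$, and let $\F^{-j}\subseteq\F$ be the class obtained without inserting $v_j$. Compare the actual run with a reference run on $\F^{-j}$, using the same outcomes and internal randomness. (This device is standard; see for instance~\cite{Wu26}.) A call in the actual run is a \emph{hit} if its answer lies outside $\F^{-j}$. The two runs agree until the first hit.

A call is \emph{early} if it precedes the first outcome of block $j$, and \emph{inner} if it lies between the first and last outcomes of that block. Let $\mathcal H_j$ be the event that some early or inner call is a hit. Put $\kappa=\lfloor10Q/J\rfloor\le40Qk/T$. We bound three contributions to $\Prob(\mathcal H_j)$.

First, condition on everything except the position of $v_j$ in the completed list $V_{j,g_j}$. This fixes the early answers, and the position is still uniform. A hit must predict $v_j$ on block $j$, and $v_j$ must occur only once in its list. Each answer is thus a hit for at most one position, so an early hit has probability at most $Q/T^3\le1/T$.

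Second, in every run at most $J/10$ blocks have more than $\kappa$ inner calls.

Third, suppose that the first hit is among the first $\kappa$ inner calls. The reference run makes the same call. Setting the returned expert to zero on block $j$ gives an expert of group $g_j$ in $\F^{-j}$, and changes the objective by at most $k$. Hence $g_j\in S$, where $S$ is the set of groups whose best value in $\F^{-j}$ is within $k$ of the optimum over $\F^{-j}$.

Consider any inner call of the reference run, and condition on $\F^{-j}$ and on everything preceding the draw of its batch's signs. The best value of group $g$ has the form $\beta_g+\ip gZ$, where $Z_i$ is the sum of $\alpha_t\sigma_t$ over segment $i$. By the Erd\H{o}s--Littlewood--Offord inequality~\cite{Er45}, a sum of $N$ random signs with coefficients at least $\alpha$ falls in an open interval of length $2\alpha$ with probability at most $N^{-1/2}$. So Lemma~\ref{lem:near} applies with
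\[
\tau=O\bigl(kT^{1/8}\sqrt{d/T}\bigr)=o(1/d),
\]
and $\E|S|\le2$ for large $T$. The group $g_j$ is independent of the pair formed by $\F^{-j}$ and the reference run. The third contribution is therefore at most $2\kappa/n\le1/10$. Altogether,
\[
\frac1J\sum_j\Prob(\mathcal H_j)\le\frac1T+\frac1{10}+\frac1{10}\le\frac14 .
\]

\emph{The forecaster's loss.} Clipping the predictions to $[-1/n,1/n]$ can only reduce the loss, and makes the loss on block $j$ at most $2k/n$. In the reference run, each sign of $v_j$ is independent of the prediction made for it, so the clipped loss on block $j$ has mean $k/n$. The two runs make the same predictions there unless $\mathcal H_j$ occurs. The actual expected loss is thus at least
\[
\sum_j\frac kn\bigl(1-2\Prob(\mathcal H_j)\bigr)\ge\frac{Jk}{2n}.
\]
Subtracting the comparator's loss gives $\E\,\Reg\ge T/(32n)=\Omega(T^2/(Qk))$, which proves (i).

For (ii), use the same construction over the whole horizon, with one group, no segments, $J=P=10Q$ and $k=\lfloor T/J\rfloor$. The outcome sequence now belongs to $\F$. The bound on early hits did not use the form of the queries, and at most $J/10$ blocks have any inner call. So the average of $\Prob(\mathcal H_j)$ is again at most $1/4$, and $\E\,\Reg\ge Jk/2\ge T/4$. Also $\Rad\le J\sqrt{12k\ln T}\le\sqrt{120\,QT\ln T}$. Scaling the experts and outcomes by $\min\{1,R/\sqrt{120\,QT\ln T}\}$ proves (ii).
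\end{proof}

\section{Appendix: Stability of the Oracle's Answer}\label{sec:appendix}

This appendix proves Lemma~\ref{lem:stab}. We start with two consequences of optimality. Let $\Delta=\erm(x+v)-\erm(x)$. Then $\psi_x(v)=\ip\Delta{x+v}\ge0$ and $\ip\Delta x\le0$, while $\psi_x(v')\ge\ip\Delta{x+v'}$ for every $v'$. Therefore
\begin{equation}\label{eq:opt}
\psi_x(v)\le\ip\Delta v\qquad\text{and}\qquad\ip\Delta{v'-v}\le\psi_x(v').
\end{equation}
They imply that the effect of one block on the answer in another is controlled by the correlations \eqref{eq:gamma} of those two blocks alone.

\begin{lemma}\label{lem:two}
Let $X$ be one of the hybrids between $X^s$ and $Y^s$, and let $j\ge s$.
\begin{enumerate}
\item[(a)] $\E\|\erm(X)_{[j]}-\erm(X^{\setminus j})_{[j]}\|_1\le3\gamma_j(X)$.
\item[(b)] Let $i\ge s$ with $i\ne j$, and let $x$ be $X$ with blocks $i$ and $j$ set to zero. Then
\[
\E\|\erm(x+X_{[i]})_{[j]}-\erm(x)_{[j]}\|_1\le2\bigl(\gamma_i(X)+\gamma_j(X)\bigr).
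\]
If $X_{[i]}$ on the left is replaced by a fixed $v\in[-1,1]^k$ on block $i$, the bound holds with $4$ in place of $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $x=X^{\setminus j}$ and $v=X_{[j]}$ in \eqref{eq:opt}, and let $v'$ be the sign vector of $\Delta_{[j]}$. By Lemma~\ref{lem:dom},
\[
\|\Delta_{[j]}\|_1\le\ip\Delta{X_{[j]}}+\psi_x(v')\le\ip\Delta{X_{[j]}}+2\E\bigl[\psi_x(X_{[j]})\mid x\bigr].
\]
Now take expectations, and use $\E\psi_x(X_{[j]})\le\E\ip\Delta{X_{[j]}}=\gamma_j(X)$.

(b) Let $v$ be any vector on block $i$, and put $\Psi_x(v)=\E_{X_{[j]}}\psi_x(v+X_{[j]})$. By \eqref{eq:opt}, $\ip\Delta{v'}\le\psi_x(v+v')$ for every $v'$ on block $j$. Taking the sign vector of $\Delta_{[j]}$ and applying Lemma~\ref{lem:dom} on block $j$ gives $\|\Delta_{[j]}\|_1\le2\Psi_x(v)$. By \eqref{eq:opt} again, and because the two blocks are centered and independent of $x$,
\[
\E\Psi_x(X_{[i]})\le\E\ip{\erm(X)-\erm(x)}{X_{[i]}+X_{[j]}}=\gamma_i(X)+\gamma_j(X).
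\]
This proves the first claim. The function $\Psi_x$ is convex and nonnegative. For fixed $v\in[-1,1]^k$, Lemma~\ref{lem:dom} on block $i$ gives $\Psi_x(v)\le2\E[\Psi_x(X_{[i]})\mid x]$, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $\phi_j(x)=\erm(x^{\setminus j})_{[j]}$. We first bound the change in $\phi_j$ over one step, and then treat the three kinds of differences.

\emph{One step.} Fix $j\ge s$ and $i>s$. The hybrids $X^{s,i-1}$ and $X^{s,i}$ differ only in block $i$, so $\phi_j$ does not change if $i=j$. Suppose that $i\ne j$. The hybrids differ only on the event $\theta_{i-s-1}<U_i\le\theta_{i-s}$, which has probability $w_{i-s}$.

Given this event, $X^{s,i-1}$ has the same law as it has given $U_i\le\theta_{i-s}$, an event of probability at least $1/4$. Likewise, $X^{s,i}$ has the same law as it has given $U_i>\theta_{i-s-1}$, an event of probability at least $1/2$. Compare each hybrid with the common vector in which blocks $i$ and $j$ are zero. Lemma~\ref{lem:two}(b) and \eqref{eq:compare} give
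\[
\E\|\phi_j(X^{s,i})-\phi_j(X^{s,i-1})\|_1\le w_{i-s}\,(4+2)\cdot2\cdot\tfrac32\,(\gamma_i^s+\gamma_j^s).
\]
Summing over $i$,
\begin{equation}\label{eq:taper}
\E\|\phi_j(Y^s)-\phi_j(X^s)\|_1\le18\sum_{i>s}w_{i-s}(\gamma_i^s+\gamma_j^s)\qquad(j\ge s).
\end{equation}
Passing from $Y^s$ to $X^{s+1}$ replaces the noise in block $s$ by $z_{[s]}$. For $j>s$, the two claims of Lemma~\ref{lem:two}(b) bound the expected change in $\phi_j$ by
\[
(2+4)\cdot\tfrac32(\gamma_s^s+\gamma_j^s)=36w_0(\gamma_s^s+\gamma_j^s).
\]
Since $\sum_dw_d\le1/2$, we conclude that
\begin{equation}\label{eq:move}
\E\|\phi_j(X^{s+1})-\phi_j(X^s)\|_1\le36B_s+18\gamma_j^s\qquad(j>s).
\end{equation}

\emph{The difference $D^0$.} For every $f\in\F$ and every $v$, we have $\ip{f-\erm(0)}v\le\psi_0(v)$. By Lemma~\ref{lem:dom} and Jensen's inequality, for every block $j$,
\begin{equation}\label{eq:root}
\|D^0_{[j]}\|_1\le2\E\psi_0(au_j)=2a\,\E h(u_j)\le2a\Rad .
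\end{equation}

\emph{The differences $C^s$.} Note that $\erm(W^s)_{[s]}=\phi_s(Y^s)$. If $k>1$, this equals $q^s$. If $k=1$, then
\[
|q^s-\phi_s(Y^s)|=\tfrac12|\psi_{W^s}(e)-\psi_{W^s}(-e)|\le\tfrac12\max\{\psi_{W^s}(e),\psi_{W^s}(-e)\}.
\]
By Lemma~\ref{lem:dom}, \eqref{eq:opt} and \eqref{eq:compare}, the right side has mean at most $\gamma_s(Y^s)\le\frac32\gamma_s^s$. Next, the right side of \eqref{eq:taper} with $j=s$ is at most $18B_s$, because $\sum_{d\ge1}w_d\le w_0$. Adding Lemma~\ref{lem:two}(a) and using $\gamma_s^s\le4B_s$,
\begin{equation}\label{eq:corr}
\E\|C^s\|_1\le\tfrac32\gamma_s^s+18B_s+3\gamma_s^s\le36B_s .
\end{equation}

\emph{The differences $D^s$ for $s\ge1$.} Let $j\in I_s$. Apply Lemma~\ref{lem:two}(a) at the times $s$ and $s-n_s$, and \eqref{eq:move} in between. This gives
\begin{equation}\label{eq:node}
\E\|D^s_{[j]}\|_1\le3\gamma_j^s+\sum_{r=s-n_s}^{s-1}\bigl(36B_r+21\gamma_j^r\bigr).
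\end{equation}
For $s-n_s\le r\le s$ and $j\in I_s$ we have $0\le j-r<2n_s$, and hence $1/n_s\le8Lw_{j-r}$.

Divide \eqref{eq:node} by $n_s$, and sum over $j\in I_s$ and $s\ge1$. The terms $3\gamma_j^s$ contribute at most $24L\sum_sB_s$. For the other terms, fix $r$. The condition $s-n_s\le r<s$ says that $r$ lies in the left half of a dyadic interval whose right half is $I_s$. There are fewer than $L$ such $s$, and their intervals $I_s$ are disjoint. The terms with index $r$ therefore contribute at most
\[
36LB_r+21\cdot8L\sum_{j>r}w_{j-r}\gamma_j^r\le204LB_r .
\]
Together with \eqref{eq:root} and \eqref{eq:corr}, the total is at most $2a\Rad+(228L+36)\sum_sB_s$, which proves the lemma.
\end{proof}

\end{document}
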